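# The price of adaptivity in sublinear-time changepoint estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ESAC algorithm of Moen, Glad and Tveten estimates multiple mean changes in a $p$-dimensional sequence of length $n$ in nearly linear time. It adapts to the sparsity and the spacing of the changes with no loss in the order of the required signal strength. We show that much faster algorithms cannot do so. We assume independent Gaussian noise of known variance, error probability $1/n$, running time $O(np/b)$ and changepoints at least $b$ apart. We give necessary and sufficient conditions for attaining a signal strength requirement that depends on the sparsity. The main one is a Kraft-type inequality. The conditions agree up to constants if the spacing is known, or if it is unknown, $b\le\sqrt n$ and $\min(b,p)\le\exp\sqrt{\log n}$. Otherwise they differ by a factor $O(\log\log n)$. For $p\ge32\lceil\log n\rceil^2$ and $p^\alpha\le b\le\sqrt n$ with fixed $\alpha>0$, adapting to sparsity costs a factor of order at least $\log\log p$, and this order is exact for known spacing. In an explicit range of sparsities and running times, adapting to the spacing costs a factor of exact order $\log\log n$. The lower bounds use no hardness conjecture.

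## 1 Introduction

A stored panel of sensor readings can be so large that one pass through it is expensive. It is then natural to search for changes while reading only part of the data. This paper asks whether such a search can still adapt to the unknown shape of the changes.

With full data, adaptation is well understood. Wang and Samworth (2018) estimate sparse changes by projection, and Liu et al. (2021) find the minimax testing rate for one change. For multiple changes, the method of Pilliat et al. (2023) and the ESAC algorithm of Moen et al. (2023) work under minimal signal strength conditions, knowing neither the sparsities nor the spacings. See Maeng et al. (2026) for a more recent adaptive method. The worst-case cost of ESAC is $O\{np\log n\log(p\log n)\}$, and that of Pilliat et al. is $O\{np\log(np)\}$.

Sublinear methods also exist. Lu et al. (2017) subsample univariate series. The optimistic search of Kovács et al. (2020) evaluates few CUSUM statistics, but for mean changes it is sublinear only if the cumulative sums are precomputed.

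We work in the Gaussian model of Moen et al., with their error probability $1/n$, and allow time $O(np/b)$ for changepoints at least $b$ apart. Our main result is a lower bound that couples all sparsity levels: each uses up a share of the reading budget, and the shares add. We also give an algorithm. It matches the lower bound for known spacing, and for unknown spacing when $b\le\sqrt n$ and $\min(b,p)\le\exp\sqrt{\log n}$. Theorems 3.5 and 3.6 deduce that both kinds of adaptivity have an unbounded price, in the parameter ranges stated there.

The closest lower bounds come from adaptive sensing. Castro (2014) treats a sparse vector of given sparsity and magnitude, and Step 1 of our lower bound is his argument. Graf et al. (2025) find a nonzero entry of a vector of unknown shape with a budget that is optimal up to polylogarithmic factors. Logarithmic overheads also occur in the adaptive algorithms of Jamieson et al. (2016). The prices studied here lie inside such factors. Iterated logarithms are familiar from adaptive testing (Spokoiny, 1996), where multiple testing causes them. Here they come from dividing a budget, and they vanish at $b=1$.

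Section 2 states the problem and Section 3 gives the method and results. Appendix A contains the proofs, Appendix B the running time analysis, and Appendix C an auxiliary lemma.

We write $[p]=\{1,\dots,p\}$ and $(s,s']=\{s+1,\dots,s'\}$, and use $\vee,\wedge$ for maximum and minimum. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We let $\langle x\rangle$ be the largest of $1,2,4,\dots$ not exceeding $x\vee1$. Throughout, $n\ge16$ and $L=\lceil\log n\rceil$.

## 2 Problem description

The matrix $X\in\mathbb R^{p\times n}$ has independent columns $X_v\sim N_p(\mu_v,\sigma^2I)$. The variance is known, so we take $\sigma=1$. The changepoints $0<\eta_1<\dots<\eta_J<n$ are the indices $v$ with $\mu_v\ne\mu_{v+1}$. With $\eta_0=0$ and $\eta_{J+1}=n$, put
$$\theta_j=\mu_{\eta_j+1}-\mu_{\eta_j},\quad \varphi_j=\|\theta_j\|_2,\quad k_j=\|\theta_j\|_0,\quad \Delta_j=(\eta_j-\eta_{j-1})\wedge(\eta_{j+1}-\eta_j).$$

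Fix integers $1\le b\le\Delta_-\le\Delta_+\le n$ with $\Delta_-\le n/4$. We always assume $\Delta_j\ge\Delta_-$, and measure signal strength by
$$\mathcal E_j=\varphi_j^2(\Delta_j\wedge\Delta_+).$$
The number of time scales is $H=1+\lfloor\log_2(\Delta_+/\Delta_-)\rfloor$. Two cases matter most.

- **Known spacing:** $\Delta_-=\Delta_+$, so $H=1$. Strength is measured against a given lower bound on the spacing.
- **Unknown spacing:** $\Delta_-=b\le\sqrt n$ and $\Delta_+=n$, so $H\asymp\log n$. Then $\mathcal E_j=\varphi_j^2\Delta_j$, as for ESAC.

A *requirement* is a nondecreasing function $R:[p]\to(0,\infty)$ with $R(k)/k$ nonincreasing. Let $\Theta(R)$ be the class of means with $\mathcal E_j\ge R(k_j)$ for all $j$. An algorithm is *correct* on a class if $\mathbb P(\widehat J=J)\ge1-1/n$ for every mean in it.

Algorithms may be randomized and may choose each entry to read from the values already seen. Reading an entry, an arithmetic operation, a uniform draw, and evaluating $R$ or a standard function each take one step. An algorithm is *$b$-fast* if it always halts within $C_*np/b$ steps, where $C_*$ is the universal constant of Appendix B. The lower bounds hold for any fixed $C_*$, with constants depending on it.

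## 3 Method and results

Define
$$\Gamma=(bpL)^{1/2},\qquad \rho_b(k)=bL+k\log(1+\Gamma/k).$$
Then $\rho_b$ is a requirement, and $\rho_1$ has the order of the function $r$ of Moen et al. Put $t_a=2^a(L\wedge p)$ for $a\ge0$, and $\mathcal G=\{t_a:t_a\le p\wedge bL\}$. For $t_a\le p$ define
$$\kappa(t_a)=\log\Big\{e\Big(H\wedge\frac p{t_a}\Big)\Big\},\qquad \kappa_-(t_a)=\log\Big\{e+\Big(\frac H{a+1}\wedge\frac p{t_a}\Big)\Big\}.$$
Our method takes as input any requirement satisfying
$$R(k)\ge\rho_b(k)\quad\text{for all }k\in[p],\tag{A}$$
$$\sum_{t\in\mathcal G}\frac{bL\,\kappa(t)}{R(t)}\le1.\tag{B}$$
For known spacing, $\kappa=1$ and (B) is Kraft's inequality for the lengths $\log_2\{R(t)/(bL)\}$.

### 3.1 Testing for a single changepoint

A *window* is an interval $(s,s+3\ell-1]\subseteq(0,n]$. Its scale $\ell$ is a power of two between $\langle\Delta_-/8\rangle$ and $\langle\Delta_+/8\rangle$, and $s$ is a multiple of $\ell$. Its *interior* is $(s,s+3\ell-2]$. Its *blocks* $I_-$ and $I_+$ consist of its first and last $\ell$ points. For a power of two $d\le\ell$, define the thinned CUSUM
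$$z_i(d)=\Big(\frac d{2\ell}\Big)^{1/2}\Big(\sum_{v\in I_+,\ d\mid v}X_{i,v}-\sum_{v\in I_-,\ d\mid v}X_{i,v}\Big),$$
which has unit variance. The window is rejected if either of two tests rejects.

**Sequential test.** Give the rows independent levels $T_i\in\mathcal G$, with $\mathbb P(T_i\ge t)=t_0/t$ for $t\in\mathcal G$. A row of level $t$ goes through stages $x=\kappa(t),2\kappa(t),4\kappa(t),\dots$, ending with the first $x\ge\log(ep/t)$. At stage $x$, compute $z_i(d)$ with
$$d=d(t,x)=\Big\langle\frac b8\wedge\frac{R(t)}{tx}\Big\rangle,$$
and drop the row if $z_i(d)^2<16x$. Let $V_i$ be the final $z_i(d)^2$ if the row is never dropped, and zero otherwise. Let $U_i$ be the sum of $1/d$ over the stages it enters after the first. Reject if
$$\sum_iV_i\ge24L\qquad\text{or}\qquad\sum_iU_i>\frac{1000p}{bH}.$$

**Counting test.** This test is used only if $p\ge bL$. Put each row in a set $\mathcal S$ independently with probability $1/b$. Let $\lambda_q=\Gamma e^{-q}/b$, and let $q^*$ be the largest integer with $\lambda_{q^*}\ge L$. Let $\pi_q=\mathbb P(Z^2\ge1+8q)$ for $Z\sim N(0,1)$. Reject if, for some $q\in\{0,\dots,q^*\}$,
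$$N_q:=\#\{i\in\mathcal S:z_i(1)^2\ge1+8q\}\ge p\pi_q/b+8\lambda_q.$$

The random levels are a form of Levin's (1987) work investment strategy; see also Berman et al. (2014). Stagewise dropping comes from distilled sensing (Haupt et al., 2011). The counts are a variant of higher criticism (Donoho and Jin, 2004).

**Proposition 3.1.** *There is a universal $C_1$ such that the following holds for every requirement satisfying* (A) *and* (B)*, and every window.*

1. *If the interior contains no changepoint, the window is rejected with probability at most $3e^{-5L}$.*
2. *Suppose the mean is constant on each block, and the difference $\theta\neq0$ between the blocks satisfies $\ell\|\theta\|_2^2\ge C_1R(\|\theta\|_0)$. Then the window is rejected with probability at least $1-e^{-5L}$.*

### 3.2 Estimation of multiple changepoints

We select windows by the narrowest-first principle of Baranowski et al. (2019) and Pilliat et al. (2023).

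**Algorithm 1.**

1. Draw the levels and the set $\mathcal S$, once for all windows.
2. Visit the windows in order of increasing scale. Keep a window if it is rejected and its interior is disjoint from the interiors kept so far.
3. Return the point $s+\ell$ from each kept window.

The computation is abandoned if it reaches $C_*np/b$ steps.

**Theorem 3.2.** *Let the requirement $R$ satisfy* (A) *and* (B)*, and put $C_0=16C_1$. Algorithm 1 is $b$-fast. For every mean in $\Theta(C_0R)$, with probability at least $1-1/n$,*
$$\widehat J=J\quad\text{and}\quad|\widehat\eta_j-\eta_j|\le\frac12\Big\{\frac{C_0R(k_j)}{\varphi_j^2}\vee\Delta_-\Big\}\quad\text{for all }j.$$

At $b=1$ the set $\mathcal G$ has one element, and $R=2\rho_1$ satisfies both conditions by (1) below. With unknown spacing, we recover the guarantee of Theorem 3.3 of Moen et al. in time $O(np)$, since the errors are integers.

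### 3.3 The lower bound

A *bump* is a mean that equals a nonzero vector on one interval $(s,s']$, $0<s<s'<n$, and zero elsewhere.

**Theorem 3.3.** *Let $R$ be a requirement, and let $K=p$ or $32L\le K\le p$. Suppose an algorithm reads at most $C_*np/b$ entries in expectation when $\mu=0$. Suppose it is correct at $\mu=0$ and on all bumps in $\Theta(R)$ of sparsity at most $K$. Then*
$$R(k)\ge c\rho_b(k)\quad\text{for all }k\le K,\qquad\text{and}\qquad\sum_{t\in\mathcal G,\ t\le K}\frac{bL\,\kappa_-(t)}{R(t)}\le C.$$

Only reading is charged here, so the theorem allows unlimited computation.

We have $\kappa_-\asymp\kappa$ for known spacing. For unknown spacing, $\kappa_-(t_a)\asymp\kappa(t_a)$ whenever $a+1\le C\sqrt H$. This covers all of $\mathcal G$ if $\log(b\wedge p)\le\sqrt{\log n}$. In these two cases, **(A) and (B) characterize the requirements attainable by $b$-fast algorithms, up to a universal factor.** In general the weights differ by at most a factor $\log(eH)=O(\log\log n)$. We do not close that gap.

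The reason for the sum is as follows. At a fixed signal strength, a sparser change is found by reading many rows lightly, and a denser one by reading fewer rows heavily. The proof shows that effort at one reading density helps little at the others, however the entries are chosen.

### 3.4 The price of adaptivity

Let $\Theta_K(E)$ be the class of means with $k_j\le K$ and $\mathcal E_j\ge E$ for all $j$. Let $E^*(K)$ be the infimum of those $E$ for which some $b$-fast algorithm is correct on $\Theta_K(E)$. This is the benchmark for algorithms that know $K$. Define the requirement
$$r_b(k)=\rho_b(k)+bL\sum_{t\in\mathcal G}\kappa(t)\Big(1\wedge\frac kt\Big).$$

**Proposition 3.4.** *For every $K\in[p]$, $E^*(K)\le C_0r_b(K)$. Moreover, $E^*(K)\ge c\,r_b(K)$ if $K\ge32L$ and either the spacing is known, or it is unknown and $\log(b\wedge K)\le\sqrt{\log n}$.*

In general, no single algorithm attains these bounds for all $K$.

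**Theorem 3.5 (Adaptation to sparsity).** *Let the spacing be known or unknown, and let $p\ge32L^2$. Put*
$$\bar b=b\,\frac{\log\{e(H\wedge p)\}}{\log(ep)},\qquad A^*=\log\log\{e^e+(\bar b\wedge p)\}.$$
*If one $b$-fast algorithm is correct on $\Theta_K(A\,r_b(K))$ for every $32L\le K\le p$, then $A\ge cA^*$. Conversely, some $b$-fast algorithm is correct on $\Theta(CA^*r_b)$.*

For known spacing, Proposition 3.4 shows that $A^*$ is the exact order of the price of adapting over $K\ge32L$. The price is then bounded if and only if $b=O(\log p)$. So adaptation is free down to running time $np/\log p$, and no further. In both settings, the price is at least of order $\log\log p$ once $b\ge p^\alpha$ for a fixed $\alpha>0$.

**Theorem 3.6 (Adaptation to spacing).** *Suppose that $32L\le K\le(p/L)\wedge\exp\sqrt{\log n}$ and $K\log(ep)\le b\le\sqrt n$. Then*
$$E^*(K)\asymp\begin{cases}bL\log(K/L)&\text{for known spacing},\\ bL\log(K/L)\,\log\log n&\text{for unknown spacing}.\end{cases}$$

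Our constants are not optimized, and we make no claim about the practical performance of Algorithm 1.

## Appendices

### A Proofs of main results

We first record some bounds. For $t\in\mathcal G$ we have $t\le bL$ and $\Gamma/t\ge(p/t)^{1/2}$, so
$$\rho_b(t)\ge\tfrac12t\log(ep/t).\tag{1}$$
Assume (A) and (B), and write $\beta(t)=R(t)/t$. Every stage has $1\le x\le2\log(ep/t)\le4\beta(t)$. Hence
$$d(t,x)\le b\wedge\{4\beta(t)/x\}.\tag{2}$$
Put $f(t)=16/b+2\kappa(t)/\beta(t)$. By (B), $\sum_{t\in\mathcal G}(t_0/t)f(t)\le34/b$. Together with $\langle y\rangle>y/2$, this gives
$$\frac1{d(t,2^\nu\kappa(t))}\le2^\nu f(t),\qquad\mathbb Ef(T_i)\le\frac{34}b,\qquad f(t)\le\frac{34t}{t_0b}.\tag{3}$$
Finally, if $\Sigma$ is a sum of independent $[0,1]$-valued variables with $\mathbb E\Sigma\le y$, Chernoff's bound gives
$$\mathbb P(\Sigma>7y)\le e^{-5y}.\tag{4}$$

**Proof of Proposition 3.1.** Probabilities include the random levels and $\mathcal S$. The rows are independent.

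*Step 1: the sequential test without a change.* Every $z_i(d)$ is standard normal. We have
$$\mathbb E[e^{Z^2/4}\mathbb 1\{Z^2\ge16x\}]\le e^{-2x}\mathbb Ee^{3Z^2/8}=2e^{-2x}.$$
Applying this at the last stage gives
$$\mathbb Ee^{V_i/4}\le1+\sum_{t\in\mathcal G}\frac{t_0}t\cdot\frac{2t^2}{e^2p^2}\le1+\frac Lp.$$
By Markov's inequality, $\mathbb P(\sum V_i\ge24L)\le e^{-5L}$.

A level $t$ has more than one stage only if $H<p/t$. In that case $\kappa(t)=\log(eH)$ and $t_0=L$. For $\nu\ge1$, stage $2^\nu\kappa(t)$ is entered with probability at most $\exp\{-4\cdot2^\nu\kappa(t)\}$. So (3) gives $\mathbb E(U_i\mid T_i=t)\le f(t)/H$, and $\mathbb EU_i\le34/(bH)$. Since $\log(ey)/y$ decreases on $[1,\infty)$,
$$U_i\le4\frac{\log(ep/t)}{\log(eH)}f(t)\le\frac{4p}{tH}\cdot\frac{34t}{Lb}=\frac{136p}{bHL}.$$
Dividing by this bound and using (4) with $y=L$ gives $\mathbb P\{\sum U_i>1000p/(bH)\}\le e^{-5L}$.

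*Step 2: the counting test without a change.* The count $N_q$ is binomial with mean $m_q=p\pi_q/b\le\lambda_q^2e^{-2q}/L$, and $\lambda_q\ge Le^{q^*-q}$. Bernstein's inequality gives
$$\mathbb P(N_q\ge m_q+8\lambda_q)\le\exp(-16Le^{2q})+\exp(-6Le^{q^*-q}).$$
The sum over $q$ is at most $e^{-5L}$. This proves part 1.

*Step 3: the counting test with a change.* Put $k=\|\theta\|_0$ and $\xi=(\ell/2)^{1/2}\theta$, so that $\mathbb Ez_i(d)=\xi_i/\sqrt d$. We show that either the counting test has the stated power, or there is a set $S$ with
$$|S|\le522(k\wedge bL),\qquad\sum_{i\notin S}\xi_i^2\le CR(k).\tag{5}$$
If $p<bL$, take $S$ to be the support of $\xi$. Otherwise, $\mathbb EN_q=m_q+\gamma_q$, where
$$\gamma_q=b^{-1}\sum_i\big[\mathbb P\{(Z+\xi_i)^2\ge1+8q\}-\pi_q\big]$$
has nonnegative terms. If some $\gamma_q\ge32\lambda_q$, the test fails to reject with probability at most
$$\exp\Big\{-\frac{(\gamma_q-8\lambda_q)^2}{2(m_q+\gamma_q)}\Big\}\le e^{-5L},$$
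because $m_q\le\lambda_q^2/L$ and $\lambda_q\ge L$.

Suppose instead that $b\gamma_q<32\Gamma e^{-q}$ for all $q\le q^*$. The function $y\mapsto\mathbb P\{(Z+y)^2\ge1\}-\pi_0$ is even, increases in $|y|$ and has positive second derivative at zero. It is therefore at least $c(y^2\wedge1)$, and so $\sum_i(\xi_i^2\wedge1)\le k\wedge C\Gamma$. Each row with $\xi_i^2\ge1+8q$ contributes at least $1/2-1/3$ to $b\gamma_q$. Hence there are at most $k\wedge192\Gamma e^{-q}$ such rows.

Take $S=\{i:\xi_i^2\ge1+8q^*\}$. The size bound in (5) holds because $\lambda_{q^*}<eL$. Also,
$$\sum_{i\notin S}\xi_i^2\le C\sum_{q\ge0}(k\wedge\Gamma e^{-q})\le Ck\log(1+\Gamma/k)\le CR(k).$$

*Step 4: the sequential test under* (5). Let $t^*$ be the largest element of $\mathcal G$ not exceeding $k\vee t_0$. Then $|S|\beta(t^*)\le CR(k)$. For $k<t_0$ this follows from $\beta(t_0)\le\beta(k)$. For $k\ge t_0$ it follows from $k\wedge bL<2t^*$ and $R(t^*)\le R(k)$.

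Call row $i$ *strong* if $\xi_i^2\ge256\beta(t^*)$. By (5), the other rows contribute at most $CR(k)$ to $\|\xi\|_2^2$.

Fix a strong row, and let $t\le t^*$ be the smallest element of $\mathcal G$ with $\xi_i^2\ge256\beta(t)$. If $T_i\ge t$, then (2) shows that the mean $\zeta$ of its statistic at stage $x$ satisfies $\zeta^2\ge64x\vee(\xi_i^2/b)$. The statistic has modulus below $|\zeta|/2$ with probability at most
$$e^{-\zeta^2/8}\le\exp\{-4x-\xi_i^2/(16b)\}.$$
If this happens at no stage, the row is never dropped and $V_i\ge8+\xi_i^2/(8b)$. Summing over the stages,
$$\mathbb E(e^{-V_i}\mid T_i)\le\tfrac12\exp\{-\xi_i^2/(16b)\}\qquad\text{on }\{T_i\ge t\}.$$
If $t=t_0$, this event is certain, and we use $1/b\ge L/R(k)$. If $t>t_0$, then $t_0=L$ and $t\le k$, and we get $\mathbb Ee^{-V_i}\le1-L/(2t)$. Minimality of $t$ then gives $\xi_i^2<256\beta(t/2)\le512R(k)/t$. In both cases,
$$\mathbb Ee^{-V_i}\le\exp\Big\{-\frac{L\xi_i^2}{1024R(k)}\Big\}.$$
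For $C_1$ large, the product over strong rows is at most $e^{-29L}$. Thus $\mathbb P(\sum V_i<24L)\le e^{-5L}$. ∎

**Proof of Theorem 3.2.** Put $\delta_j=\{C_0R(k_j)/\varphi_j^2\}\vee\Delta_-$, so that $\delta_j\le\Delta_j\wedge\Delta_+$. The scale $\ell_j=\langle\delta_j/8\rangle$ satisfies $\ell_j\ge\delta_j/16$ and $\ell_j-1<\delta_j/8$. Choose the multiple $s$ of $\ell_j$ with $s+\ell_j\le\eta_j<s+2\ell_j$, and call the resulting window $I_j$. Since $2\ell_j-1\le\Delta_j$, its blocks lie in the two segments adjacent to $\eta_j$. Part 2 of Proposition 3.1 therefore applies to it.

There are at most $2n$ windows. By Appendix B, the computation is abandoned with probability at most $2e^{-5L}$. So, outside an event of probability at most $(7n+2)e^{-5L}<1/n$, the algorithm finishes, every $I_j$ is rejected, and every rejected window has a changepoint in its interior.

On this event, the interior of $I_j$ meets the interior of some kept window of scale at most $\ell_j$, possibly $I_j$ itself. That kept interior has diameter at most $3(\ell_j-1)<\delta_j/2$, and it lies within distance $6(\ell_j-1)<\Delta_j$ of $\eta_j$. It therefore contains $\eta_j$ and no other changepoint. The kept interiors are disjoint and each contains a changepoint, so both claims follow. ∎

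**Proof of Theorem 3.3.** We may assume that no entry is read twice. Let $\ell_1>\dots>\ell_{H'}$ be the numbers $\Delta_-,2\Delta_-,4\Delta_-,\dots$ not exceeding $\Delta_+\wedge(n/4)$, in decreasing order. Then $H'\ge1\vee(H-2)\ge H/3$.

The interval $\mathcal I=(\ell_1,(\lfloor n/\ell_1\rfloor-1)\ell_1]$ has length at least $n/4$. For each $h$, partition it into consecutive *cells* of length $\ell_h$. A bump on such a cell has $J=2$ and $\Delta_1=\Delta_2=\ell_h$.

Run the algorithm with $\mu=0$, and independently draw $(i,v)$ uniformly from $[p]\times\mathcal I$. Expectations below include both. Let $w_h$ be the cell of length $\ell_h$ containing $v$, and let $D_h$ be the fraction of $\{i\}\times w_h$ that is read. Then
$$\mathbb ED_h\le4C_*/b.\tag{6}$$
Moreover, $(D_h)$ is a martingale for the filtration $\mathcal F_h$ generated by the run, $i$ and $w_h$.

*Step 1: reduction to relative entropy.* Let $\mathbb P_0$ be the law of the run. If a law $\mathbb Q$ has $\mathbb Q(\widehat J=0)\le2/n$, data processing gives
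$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\ge(1-1/n)\log(n/2)-\log2\ge L/4.\tag{7}$$
Apply this to a bump of height $\{R(1)/\ell_1\}^{1/2}$ on $\{i\}\times w_1$, and average over $(i,v)$. We get $R(1)\mathbb ED_1/2\ge L/4$, and so
$$R(1)\ge cbL.\tag{8}$$

Now fix an integer $t\in[32L,K]$, and put
$$\varepsilon=t/(2p),\qquad m=4R(t)/t,\qquad\vartheta_h=(m/\ell_h)^{1/2}.$$
On a given cell of length $\ell_h$, let each row independently have mean $\pm\vartheta_h$ with probability $\varepsilon/2$ each, and zero otherwise. The number of active rows lies in $[t/4,t]$, except with probability at most $e^{-t/16}+e^{-t/6}\le1/n$. When it does, the mean is a bump in $\Theta(R)$ of sparsity at most $K$. So (7) applies to this mixture.

Realize the successive values read under $\mathbb P_0$ as the unit increments of a Brownian motion $\mathbb B$. For $\tau\in(q-1,q]$, let $\chi_h(\tau)$ indicate that a $q$th entry is read and lies in $\{i\}\times w_h$. This process is predictable. Define
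$$Z_h=\vartheta_h\int\chi_h\,d\mathbb B,\qquad Y_h=\vartheta_h^2\int\chi_h\,d\tau,\qquad\Lambda_h=\cosh(Z_h)e^{-Y_h/2}.$$
Outside integrals and suprema, these symbols denote terminal values. In particular, $Y_h=mD_h$.

The likelihood ratio of the mixture is the product over rows of $1+\varepsilon(\Lambda_h-1)$. Each $\Lambda_h$ has mean one given $(i,v)$. With $\psi(y)=y-\log(1+y)$, averaging (7) over cells therefore gives
$$L/4\le p\,\mathbb E\psi\{\varepsilon(\Lambda_h-1)\}\qquad\text{for every }h.\tag{9}$$
We use below that $\psi(y)\le y^2\wedge|y|$ for $y\ge-1/2$.

*Step 2: the pointwise bound.* By (9), Lemma C.1 with $u=m$, and (6),
$$L\le Cp\varepsilon^2e^mm^2\,\mathbb ED_h^2\le C\frac{t^2}{bp}(e^m-1)^2.$$
Here we used $D_h\le1$ and $m^2e^m\le(e^m-1)^2$. Thus $m\ge c\log(1+\Gamma/t)$. With (8), this gives $R(t)\ge c\rho_b(t)$.

*Step 3: a required reading density.* Let $\mathcal H$ be a set of $g$ consecutive scale indices, and put
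$$u=1+\tfrac12\log\{g\wedge(p/t)\},\qquad x=u/m,\qquad y_h=(D_h/x)\wedge1,\qquad Q=\mathbb E\max_{h\in\mathcal H}y_h^2.$$
We claim that
$$L\le CtQ.\tag{10}$$

Stop the processes with index $h$ when $Y_h$ reaches $u$, set $\chi_h$ to zero afterwards, and mark the results with tildes. Then $\widetilde Y_h=uy_h$. For $h\in\mathcal H$ and $M_h=\sup|\widetilde\Lambda_h-1|$, Lemma C.1 gives
$$\mathbb EM_h^2\le Cu^2e^uQ.\tag{11}$$
Off the event $A_h=\{y_h=1\}$ we have $\Lambda_h=\widetilde\Lambda_h$. Optional stopping gives $\mathbb E\Lambda_h\mathbb 1_{A_h}=\mathbb E\widetilde\Lambda_h\mathbb 1_{A_h}$. Hence
$$\mathbb E\psi\{\varepsilon(\Lambda_h-1)\}\le\varepsilon^2\mathbb EM_h^2+\varepsilon\,\mathbb E(\widetilde\Lambda_h+1)\mathbb 1_{A_h}.\tag{12}$$
Let $\bar\Lambda=g^{-1}\sum_{h\in\mathcal H}\widetilde\Lambda_h$. Since $\bar\Lambda+1\le3+(\bar\Lambda-1)^2$ and $\mathbb P(\bigcup_{h\in\mathcal H} A_h)\le Q$,
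$$g^{-1}\sum_{h\in\mathcal H}\mathbb E(\widetilde\Lambda_h+1)\mathbb 1_{A_h}\le3Q+\mathbb E(\bar\Lambda-1)^2.\tag{13}$$

It remains to show that distant scales are nearly uncorrelated. By Itô's formula, $d\widetilde\Lambda_h=G_h\vartheta_h\widetilde\chi_h\,d\mathbb B$, where $G_h=\sinh(\widetilde Z_h)e^{-\widetilde Y_h/2}$. For $h<h'$ in $\mathcal H$, Itô's isometry and the Cauchy–Schwarz inequality give
$$\mathbb E(\widetilde\Lambda_h-1)(\widetilde\Lambda_{h'}-1)=\mathbb E\int G_hG_{h'}\vartheta_h\vartheta_{h'}\widetilde\chi_h\widetilde\chi_{h'}\,d\tau\le(\mathbb EM_{h'}^2)^{1/2}\big\{2^{h-h'}\mathbb E(\widetilde Y_{h'}\sup G_h^2)\big\}^{1/2}.$$
At all times $G_h^2=\widetilde\Lambda_h^2-e^{-\widetilde Y_h}$, so $\sup G_h^2\le M_h^2+2M_h+\widetilde Y_h$. Therefore
$$\mathbb E(\widetilde Y_{h'}\sup G_h^2)\le(u+1)\mathbb EM_h^2+2u^2Q\le Cu^3e^uQ.$$
The covariance is thus at most $C2^{-(h'-h)/2}u^3e^uQ$. Summing over pairs gives $\mathbb E(\bar\Lambda-1)^2\le Cu^3e^uQ/g$.

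Now average (9) over $\mathcal H$ and use (11)–(13):
$$L\le CtQ\Big\{1+\frac{u^3e^u}{g\wedge(p/t)}\Big\}.$$
Since $g\wedge(p/t)=e^{2u-2}$, the bracket is bounded. This proves (10).

*Step 4: removing the maximum.* By concavity, $(y_h)$ is a supermartingale with values in $[0,1]$. Put $s_h=\mathbb E\,\mathrm{Var}(y_{h+1}\mid\mathcal F_h)$. Then $\mathbb E(1-y_{h+1})^2\ge\mathbb E(1-y_h)^2+s_h$. Telescoping and (6) give
$$\sum_hs_h\le2\mathbb Ey_1\le C/(bx).$$
For $\mathcal H=\{h_0,\dots,h_0+g-1\}$, Doob's decomposition and his $L^2$ inequality give
$$Q\le2\mathbb Ey_{h_0}^2+8\sum_{h=h_0}^{h_0+g-2}s_h.$$
Suppose $g\le\lceil H'/2\rceil$. Draw $h_0$ independently and uniformly from $\{1,\dots,\lceil H'/2\rceil\}$, and put $D=D_{h_0}$. The law of $D$ depends on neither $t$ nor $g$. Averaging (10) over $h_0$ and multiplying by $x/t$ yields
$$\frac{Lu}{4R(t)}=\frac{Lx}t\le C\,\mathbb E\Big(\frac{D^2}x\wedge x\Big)+\frac{C(g-1)}{bH'}.\tag{14}$$

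*Step 5: adding the shares.* For each $t_a\in[32L,K]$, apply (14) with
$$g_a=\Big\lceil\tfrac12\{H'/(a+1)\}^{1/2}\Big\rceil,$$
and write $u_a,x_a$ for the resulting values. We have $\sum_a(g_a-1)\le H'$. Also $H/(a+1)\le12g_a^2$, which gives $\kappa_-(t_a)\le4u_a$.

Group the indices by the value of $\lfloor\log_2x_a\rfloor$. Since the $t_a$ double, the sum of $x_a/t_a$ over a group is at most four times its term with the smallest index. Summing over these smallest indices, one per group, gives $\sum\{(D^2/x_a)\wedge x_a\}\le8D$ pointwise. By (14) and (6),
$$\sum_{32L\le t_a\le K}\frac{L\kappa_-(t_a)}{R(t_a)}\le C\,\mathbb ED+\frac Cb\le\frac Cb.\tag{15}$$

*Step 6: sparsities below $32L$.* If $K=p<32L$, then $\rho_b\le7bL$, $|\mathcal G|\le5$ and $\kappa_-\le C$. Both claims then follow from (8).

Otherwise $t_5=32L\le K$. For $k<t_5$, Step 2, (8) and $(k/t_5)R(t_5)\le R(k)$ give
$$\rho_b(k)\le bL+(k/t_5)\rho_b(t_5)+k\log(t_5/k)\le CR(k).$$
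For $a<5$, we have $R(t_a)\ge R(t_5)/32$ and $\kappa_-(t_a)\le\kappa_-(t_5)+\log32$. These five terms are therefore bounded by a constant times the term $a=5$ in (15). ∎

**Proof of Proposition 3.4.** The requirement $R(k)=r_b(K)(1\vee k/K)$ satisfies (A) and (B). Theorem 3.2 gives the upper bound.

For the lower bound, apply Theorem 3.3 with $R\equiv E$. Under the stated assumptions, $\kappa_-(t)\ge c\kappa(t)$ for all $t\in\mathcal G$ with $t\le K$. Hence
$$E\ge c\rho_b(K)+cbL\sum_{t\in\mathcal G,\ t\le K}\kappa(t).$$
The terms with $t>K$ contribute at most $2bL\kappa(t_0)$ to $r_b(K)$, so $E\ge c\,r_b(K)$. ∎

**Proof of Theorem 3.5.** Here $t_0=L$. Put $\bar\kappa=\log\{e(H\wedge p)\}$, so that $\kappa\le\bar\kappa$, $b\bar\kappa=\bar b\log(ep)$ and $\bar b\le b$. Since $(a+1)\log(ep/t_a)\ge\log(ep/L)\ge\frac12\log(ep)$, inequality (1) gives
$$\rho_b(t_a)\ge\frac{2^aL\log(ep)}{4(a+1)}\qquad\text{for }t_a\in\mathcal G.\tag{16}$$

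*Upper bound.* As $\kappa$ is nonincreasing, $r_b(t_a)\ge bL(a+1)\kappa(t_a)$. With (16),
$$\sum_{t\in\mathcal G}\frac{bL\kappa(t)}{r_b(t)}\le\sum_{0\le a\le\log_2p}\Big\{\frac1{a+1}\wedge\frac{4\bar b(a+1)}{2^a}\Big\}\le CA^*.$$
The last step splits the sum at $a=2\log_2(2+\bar b)$. Theorem 3.2 therefore applies to $CA^*r_b$.

*Lower bound.* The algorithm is correct on all bumps in $\Theta(R)$, where $R(k)=A\,r_b(k\vee32L)$. This is a requirement, and $R(t)\le32A\,r_b(t)$ for $t\ge L$. Apply Theorem 3.3 with $K=p$.

If $\bar b<1$, then $A^*\le C$, and (16) gives $r_b(L)\le\rho_b(L)+2bL\bar\kappa\le9\rho_b(L)$. The pointwise conclusion of Theorem 3.3 gives $A\ge c$.

If $\bar b\ge1$, consider the integers $a\geq0$ with $a^2\le\frac14\log_2(\bar b\wedge p)$. They satisfy $t_a\in\mathcal G$, $t_a\le L\bar b^{1/4}$ and $p/t_a\ge p^{1/4}$. For unknown spacing they also satisfy $a+1\le2\sqrt H$, because $H\ge\log_2b$. So $\kappa_-(t_a)\ge c\bar\kappa$ in both settings. Next, $b\le\bar b\log(ep)$ gives
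$$t_a\log(1+\Gamma/t_a)\le L\bar b^{1/4}\log(ebp)\le L\bar b^{1/4}(2+\log\bar b)\log(ep)\le2bL\bar\kappa.$$
Hence $r_b(t_a)\le CbL(a+1)\bar\kappa$. The second conclusion of Theorem 3.3 now gives $A\ge c\sum_a(a+1)^{-1}\ge cA^*$. ∎

**Proof of Theorem 3.6.** We have $\rho_b(K)\le bL+K\log(ebp)\le CbL$. The number of elements of $\mathcal G$ not exceeding $K$ is of order $\log(K/L)$. For known spacing, $\kappa=1$. For unknown spacing, $\kappa\le C\log\log n$ throughout, and $\kappa(t)\ge c\log\log n$ for $t\le K$ because $p/t\ge L$. This determines the order of $r_b(K)$, and Proposition 3.4 completes the proof. ∎

### B Implementation details

We show that Algorithm 1 needs $O(np/b)$ steps, except with probability $2e^{-5L}$. The implied constant defines $C_*$.

*Cumulative sums.* For each row $i$, store its cumulative sums along the multiples of $d(T_i,\kappa(T_i))$. For rows in $\mathcal S$, also store the full cumulative sums. By (3), this costs $O\{p+n\sum_if(T_i)+n|\mathcal S|\}$.

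If $t_0=p$, then $f\le34/b$. Otherwise $f\le34p/(Lb)$, and (3) and (4) give $\sum_if(T_i)\le238p/b$, except with probability $e^{-5L}$. When the counting test is used, (4) gives $|\mathcal S|\le7p/b$, except with probability $e^{-5p/b}\le e^{-5L}$.

*First stages and counts.* These take $O(p)$ steps per window. All the $N_q$ come from one histogram of the values $\lfloor(z_i(1)^2-1)/8\rfloor\wedge q^*$. There are at most $n/\ell$ windows of scale $\ell$, and so at most $32n/b$ in total.

*Later stages.* A stage with stride $d$ is computed directly in $O(\ell/d)$ steps. We stop and reject as soon as the next stage would take $\sum U_i$ above its threshold. The cost is thus $O\{\ell p/(bH)\}$ per window and $O\{np/(bH)\}$ per scale. There are at most $H+1$ scales.

*Selection.* At scale $\ell$, store for each set $\{q\ell,\dots,(q+1)\ell-1\}$ its smallest and largest point in a kept interior. An interior consists of three such sets with the two extreme points removed. Checking or inserting it therefore takes $O(1)$ steps. Passing to the next scale takes $O(n/\ell)$ steps.

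### C Auxiliary lemma

**Lemma C.1.** *Let $Z$ be a continuous martingale with $Z_0=0$ and quadratic variation $Y$, where $Y_\infty\le u$ for a constant $u$. Then $\Lambda=\cosh(Z)e^{-Y/2}$ is a square integrable martingale, and*
$$\mathbb E\sup_\tau(\Lambda_\tau-1)^2\le Ce^u\,\mathbb EY_\infty^2.$$

**Proof.** Since $Y$ is bounded, both $\Lambda$ and $\Lambda'=\cosh(2Z)e^{-2Y}$ are averages of square integrable exponential martingales. Also $\Lambda^2\le e^u\Lambda'$.

Let $\tau_1$ be the first time that $|Z|=1$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb P(\tau_1<\infty)\le\mathbb EZ_{\tau_1}^4\le C\,\mathbb EY_\infty^2.$$
On $\{\tau_1=\infty\}$ we have $|\Lambda_\infty-1|\le Z_{\tau_1}^2+Y_\infty$. On $\{\tau_1<\infty\}$, the conditional expectation of $(\Lambda_\infty-1)^2$ given the past at $\tau_1$ is at most $1+e^u\Lambda'_{\tau_1}\le1+e^u\cosh2$.

Adding the two contributions gives $\mathbb E(\Lambda_\infty-1)^2\le Ce^u\mathbb EY_\infty^2$. Doob's $L^2$ inequality completes the proof. ∎
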